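# Near-Linearly Many Dual Changes per Unavoidable Stage in the Assignment Problem with Changing Integer Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic Hungarian algorithm carries its dual variables from one repair to the next, and it can skip a stage when they survive a cost change. Optimal duals are seldom unique, so an algorithm that knew the future could choose ones that last. We ask how many individual dual variables must be rewritten by an algorithm that does not know the future.

Consider $n\times n$ problems with integer costs in $[0,C]$ and an update sequence fixed in advance. Suppose that a clairvoyant needs to replace its duals only $\kappa$ times. We prove that a randomized online rule keeps exactly optimal integer duals with $O((1+\kappa)\,n\log^{10}(nC))$ expected changes of single variables, however many updates occur. This is optimal up to the logarithmic factors. As a by-product, a topological order of a growing acyclic graph can be kept with $O(n\log^{10}n)$ expected relabelings in total. The rule comes from the minimax theorem and is not claimed to be computationally efficient.

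## 1 Introduction

Mills-Tettey, Stentz and Dias [14] repair an optimal assignment by running at most one stage of the Hungarian algorithm for each changed row, column or entry. What makes this possible is a stored optimal dual solution. They note that a repair may adjust either a row variable or a column variable, and they allow this choice to be made at random. The freedom is in fact much larger, because any optimal dual solution would serve, and the choice affects how much later repairs must do.

This paper asks how well that choice can be made. We count the dual variables that change. These are the prices that must be announced again, and they identify the rows and columns that must be checked again to certify optimality. We compare the count with the number $\kappa$ of stages that even a clairvoyant cannot avoid.

The algorithm of [14] can make $nC/2$ changes when $\kappa=0$. Cutting-plane methods suggest moving to the center of the duals that are still possible. This takes about $n\log(nC)$ moves per unavoidable stage, and we show that $\Omega(n\log C)$ moves are necessary. However, each such move may rewrite all $2n$ variables, so the total is quadratic.

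Our main result reduces the total to $O(n\log^{10}(nC))$ expected changes per unavoidable stage, for integer costs in $[0,C]$ and updates that do not depend on the rule's random choices. Thus all the repairs between two unavoidable stages together change little more than a single stage may. The result bounds changes and says nothing about running time.

## 2 Background

### 2.1 Terminology and Notation

Throughout, $n\ge2$ and the costs $c_{ij}$ are integers in $[0,C]$, with $C\ge1$. A *labeling* $(\alpha,\beta)$ is *feasible* if $\alpha_i+\beta_j\le c_{ij}$ for all $i,j$. An edge is *tight* if equality holds. A feasible labeling is *optimal* if its tight edges contain a perfect matching. By complementary slackness, the optimal labelings are the feasible ones that are tight on any one fixed optimal matching $M$.

A *difference constraint* is an inequality $z_a-z_b\le w$ with $w$ an integer. In the coordinates $z=(\alpha,-\beta)$, the optimal labelings are the solutions of a system of difference constraints. Rounding all coordinates down preserves such constraints (see [15]).

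Any two coordinates of an optimal $z$ differ by at most $2C$. Indeed, $\alpha_i-\alpha_{i'}\le c_{i,M(i')}-c_{i',M(i')}\le C$, and $-\beta_{M(i)}\in[\alpha_i-C,\alpha_i]$.

### 2.2 Dynamic Hungarian Algorithm

After a cost change, the algorithm of [14] resets the variable of the affected row or column if necessary, and may remove one matched edge. A *stage* then grows a tree of tight edges from the exposed row. Whenever the tree is stuck, its rows are raised and its columns are lowered by the least slack of an edge leaving it. This description ignores a common shift of all coordinates of $z$, which affects no constraint.

### 2.3 Related Work

#### 2.3.1 Chasing convex sets.

In convex body chasing, a player stays inside a changing convex set and pays for the distance moved in some norm. Sellke [16] gives a ratio equal to the dimension. Nested sets are treated in [1, 6], and packing and covering constraints in [4].

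These results do not give near-linear bounds on the number of changed coordinates. A short move can alter every coordinate, and a single unavoidable stage can force $\ell_1$ movement of order $nC$. Grünbaum's inequality [8], which underlies the cutting-plane bound above, likewise limits only the number of moves.

#### 2.3.2 Maintaining labels.

Counting changed coordinates is standard in list labeling, where the constraints form a total order on the items inserted so far. Polylogarithmic amortized bounds are known there [10, 2].

For a growing acyclic graph with $m$ arcs, a topological order can be maintained in total time $O(n^2\log n)$ [3] or expected time $\tilde O(m^{4/3})$ [5]. Algorithms that move only vertices lying between the ends of the new arc need $\Omega(n\sqrt m)$ moves [9]. We know of no earlier near-linear bound on relabelings for general acyclic graphs, or for general difference constraints.

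#### 2.3.3 Techniques.

Designing online algorithms through minimax and the posterior law of an offline solution is the approach of Kesselheim, Molinaro, Patton and Singla [11]; see also [17]. We also borrow randomly shifted centers [13], hierarchies of centers [7], Lipschitz partitions of unity [12], and the usual exponential-weights potential. Our contribution is a partition of unity that is sparse, Lipschitz for the current posterior, and rarely changed.

## 3 The Problem of Choosing the Duals

Cost matrices $c^0,c^1,\dots$ are fixed in advance and revealed one at a time. After each, an online rule must output an optimal labeling.

An update may also *release* some dual variables, announced together with it. Let $k$ be the total number of releases. Let $\kappa$ be the minimum, over all sequences of optimal labelings, of the number of updates at which an unreleased variable changes. Two cases are of interest:

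- If nothing is released, $\kappa$ is the number of times a clairvoyant must replace its labeling.
- If each update releases the variables of its changed rows and columns (both variables for a single entry), then $\kappa$ is a lower bound on the number of stages in [14]. It remains one if every stage may jump to any optimal labeling with knowledge of the future.

Section 5 proves a bound of $O\big(((1+\kappa)n+k)\log^{10}(nC)\big)$ expected changes. The main ingredient is the following *nested game*, with integer parameters $N\ge2$ and $R\ge1$. Start from
$$P_0=\{z\in\mathbb Z^N: |z_a-z_b|\le R\text{ for all }a,b\}.$$
Difference constraints are added, giving nonempty sets $P_0\supseteq P_1\supseteq\cdots$. The player keeps a point of $P_t\cap[-2R,2R]^N$ and pays one unit for each changed coordinate.

Each $P_t$ is determined by the integers $\max_{z\in P_t}(z_a-z_b)\in[-R,R]$, so the set shrinks at most $T=2RN^2$ times. By ignoring steps that do not shrink it and padding at the end, we may assume that $t=0,\dots,T$. Figure 1 reduces our problem to this game.

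> **Dual Maintenance:**
>
> 1. Begin a *phase*: start a nested game with $N=3n$ and $R=4C$. Give each dual variable a coordinate, and keep $n$ coordinates spare. Impose the optimality constraints of the current matrix.
> 2. At each update, move each released variable to an unused spare coordinate. Add the optimality constraints of the new matrix on the coordinates now in use.
> 3. If the spares run out or the system becomes infeasible, begin a new phase with the new matrix.
> 4. Always output the player's values on the coordinates in use.

*Figure 1: The reduction to the nested game*

By the minimax theorem, it is enough to play the game well against a known distribution of sequences. Fix one. Let $Y$ be a point of the last set $P_T$, chosen as a function of the sequence. Write $\mathbb E_t$ for expectation given $P_0,\dots,P_t$.

For a random variable $X$, let $G_t(X)$ be the mean of $|X-X'|$, where $X,X'$ are independent draws from the conditional law of $X$ at time $t$. Define the pseudometric
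$$D_t(a,b)=G_t(Y_a-Y_b).$$
The mean $\mathbb E_tY$ satisfies each current constraint on $z_a-z_b$ with a margin of at least $D_t(a,b)/2$. An approximation to the mean is therefore feasible if its error is $\frac12$-Lipschitz for $D_t$. We build such an approximation from old measurements that are seldom refreshed.

Set $\varepsilon=1/(N(T+1)^2)$ and $r_j=2^j\varepsilon$. Let $S$ be least with $r_S\ge2R$, and put
$$L=\lceil\ln(4NS(T+1)^2)\rceil,\qquad Q=14L,\qquad \eta=\frac1{96QS}.$$
Both $S$ and $L$ are $O(\log(NR))$, and $L\ge\max(3,\ln N)$.

Let $\xi$ be uniform on $[0,1]$, independent of everything and never revealed. For coordinates $a,v$, define
$$f^s_t(a,v)=G_t(Y_a-Y_v+r_s\xi)\quad(1\le s<S),\qquad f^S_t(a,v)=\mathbb E_t[Y_a-Y_v].$$
The lower levels are smoothed distances, and the top level is the mean that we want.

For $1\le j\le s\le S$ and coordinates $p,q,v$, the player keeps a *snapshot* $\hat W^{j,s}(p,q,v)$ of
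$$W_t=f^s_t(p,v)-f^s_t(q,v).$$
The snapshot starts at $W_0$. It is *refreshed* to $W_t$ whenever the two differ by more than $\eta r_j$. Snapshots are internal and cost nothing.

Figure 2 estimates $f^s(a,v)$ by adding snapshots along a random chain from $a$ to $v$. The estimates at each level determine the distribution of the next link.

> **Forecast:**
>
> Draw once, independently, $u$ uniform on $[0,1)$ and $g^s_v=-\ln E^s_v$ for all $v$ and $1\le s<S$, where each $E^s_v$ is exponential with mean 1.
>
> At each time, update the snapshots. Then, for each coordinate $a$:
>
> 1. Let $K^0(a)$ be the point mass at $a$.
> 2. For $s=1,\dots,S$:
>
>    (a) For each $v$, let $\bar f^s(a,v)$ be the average of
>    $$f^s(v,v)+\sum_{j=1}^s\hat W^{j,s}(p_{j-1},p_j,v)$$
>    over independent $p_j\sim K^j(a)$ for $j<s$, with $p_s=v$.
>
>    (b) If $s<S$, put $\bar\sigma(v)=g^s_v-\bar f^s(a,v)/r_s$. Let $K^s(a)$ be the distribution proportional to $(1+\bar\sigma(v)-\max\bar\sigma)_+$.
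> 3. Set $x_a=\bar f^S(a,1)$.
>
> Output $(\lfloor x_a+u\rfloor)_a$ if it is a legal point, and any legal point otherwise.

*Figure 2: A strategy against a known distribution*

## 4 Example

Let $n$ be even and $C=2H$. Split the indices into halves $A$ and $B$, and fix $a\in A$ and $b\in B$. Entries within a half cost $H$. Entries between the halves cost $2H$, except that $c_{ab}=H-t$ at time $t=0,\dots,H$.

The optimal labelings have $\beta_i=H-\alpha_i$, with $\alpha$ constant on each half and $t\le\alpha_B-\alpha_A\le H$. The gap $H$ works at all times, so $\kappa=0$.

The algorithm of [14] starts with gap 0. Suppose the gap is $t-1$ when update $t$ arrives. The algorithm has two options:

- It lowers $\alpha_a$ by 1. The tree then consists of row $a$ and all rows and columns of $B$.
- It lowers $\beta_b$ by 1. The tree then consists of the rows of $B$ and its columns other than $b$.

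In both cases the least slack is 1, and one adjustment gives an optimal labeling with gap $t$. Each update thus changes at least $n$ variables, whatever common shift is applied. The total is at least $nC/2$ for every outcome of the random choices.

## 5 Proofs

Lemmas 1–5 concern the strategy of Figure 2. Time subscripts are omitted when the time is fixed.

The functional $G_t$ is a seminorm that ignores added constants. By Jensen's inequality and the triangle inequality, for every constant $w$,
$$\mathbb E_t|X-\mathbb E_tX|\le G_t(X)\le2\,\mathbb E_t|X-w|.\tag1$$
For $s<S$, the same two inequalities and a direct calculation give
$$D(a,v)\le f^s(a,v),\qquad |f^s(a,v)-f^s(b,v)|\le D(a,b),\qquad f^s(v,v)=r_s/3.\tag2$$

**Lemma 1.** *Fix $r>0$. For real $z$, put $\psi(z)=\mathbb E|z+r\xi|$ and $\varphi_z(y)=\Pr(z+r\xi\le y)-\mathbf 1\{y\ge0\}$. With norms in $L^2(\mathbb R)$,*
$$\|\varphi_z\|^2\le|z|+r,\qquad\|\varphi_z-\varphi_{z'}\|\le|z-z'|/\sqrt r.$$
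*For every function $X$ of the sequence,*
$$G_t(X+r\xi)=2\,\mathbb E_t\psi(X)-2\|\mathbb E_t\varphi_X\|^2.\tag3$$
*In particular, $f^s_t(a,v)$ is a supermartingale for $s<S$.*

**Proof** Use $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$. For $\varphi_z$ the two factors are $\psi(z)$ and at most 1. For $\varphi_z-\varphi_{z'}$ they are $|z-z'|$ and at most $|z-z'|/r$.

Let $F$ be the conditional distribution function of $X+r\xi$, and let $\bar\varphi=\mathbb E_t\varphi_X=F-\mathbf 1_{[0,\infty)}$. Then
$$G_t(X+r\xi)=2\int F(1-F),\qquad F(1-F)=|\bar\varphi|-\bar\varphi^2,\qquad\int|\bar\varphi|=\mathbb E_t\psi(X).$$
This proves (3), whose right side is a martingale minus a submartingale. ∎

For $1\le s<S$, call $v$ a *candidate* for $a$ at level $s$ if its exact score $g^s_v-f^s(a,v)/r_s$ is within 2 of the largest exact score. At level 0 the only candidate is $a$, and at level $S$ it is coordinate 1.

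Without snapshot errors, the sum in step 2(a) telescopes to $f^s(a,v)$. Hence $|\bar f^s-f^s|\le2\eta r_s$. Since $4\eta\le1$, *the distribution $K^s(a)$ is supported on candidates*.

**Lemma 2.** *Condition on the sequence. For $1\le s<S$, the probability that $v$ is a candidate for $a$ at a given time is at most $e^2\pi(v)$, where $\pi$ is the distribution proportional to $\exp(-f^s(a,v)/r_s)$.*

*Moreover, with probability at least $1-1/(T+1)$, the following event $\mathcal G$ holds: for all $t,a,s$ there are at most $Q$ candidates, and each candidate $v$ has $D_t(a,v)\le3Lr_s$.*

**Proof** The variables $\theta_v=E^s_v/\pi(v)$ are independent exponentials with rates $\pi(v)$. The candidates are those $v$ with $\theta_v\le e^2\min\theta$. So $v$ is a candidate with probability
$$\frac{e^2\pi(v)}{e^2\pi(v)+1-\pi(v)}\le e^2\pi(v).$$

We have $\Pr(\min\theta>L)=e^{-L}$. The number of $v$ with $\theta_v\le e^2L$ is a sum of independent indicators with mean at most $e^2L$. It exceeds $14L$ with probability at most $\exp((e-1)e^2L-14L)\le e^{-L}$.

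Also $\Pr(|g^s_v|>L)\le2e^{-L}$. If all $|g^s_v|\le L$, comparing a candidate's score with that of $a$ gives $f^s(a,v)/r_s\le2L+2+\frac13\le3L$, and (2) applies. Levels 0 and $S$ are immediate, since $D\le2R\le r_S$.

The total failure probability is at most $4NS(T+1)e^{-L}\le1/(T+1)$. ∎

**Lemma 3.** *On $\mathcal G$, if the constraint $z_a-z_b\le w$ holds on $P_t$, then $x_a-x_b\le w+\varepsilon$ at time $t$.*

**Proof** Fix $a,b$, and put $d=D(a,b)+\varepsilon$ and $\mathrm{err}^s=\bar f^s-f^s$. We show by induction on $s$ that
$$|\mathrm{err}^s(a,v)-\mathrm{err}^s(b,v)|\le d/2\quad(1\le s\le S),\tag4$$
$$\|K^s(a)-K^s(b)\|_1\le16Qd/r_s\quad(0\le s<S).\tag5$$
Inequality (5) holds at $s=0$, because $d\ge r_0$.

Assume (5) below level $s$. The error $\mathrm{err}^s(a,v)$ is a sum of $s$ averages of snapshot errors. The $j$th averages a function of $(p_{j-1},p_j)$ that is bounded by $\eta r_j$ and does not depend on $a$. So the left side of (4) is at most
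$$\sum_{j=1}^s\eta r_j\cdot16Qd\Big(\frac1{r_{j-1}}+\frac1{r_j}\Big)\le48\eta QSd=d/2.$$

If $s<S$, then by (2) and (4) the estimated scores for $a$ and $b$ differ by at most $2d/r_s$. Each weight in step 2(b) therefore differs by at most $4d/r_s$. At most $2Q$ coordinates have nonzero weight for $a$ or $b$. Each total weight is at least 1, so normalizing at most doubles the $\ell_1$ difference. This gives (5).

Finally, $Y\in P_t$, so (1) gives $D(a,b)\le2(w-\mathbb E_t[Y_a-Y_b])$. By (4) at level $S$,
$$x_a-x_b\le\mathbb E_t[Y_a-Y_b]+d/2\le w+\varepsilon.\qquad∎$$

For a snapshot $\hat W^{j,s}(p,q,v)$, put $\rho=6Lr_j$ and $\rho'=6Lr_s$. Call time $t$ *close* if
$$D_t(p,q)\le\rho,\qquad D_t(p,v)\le\rho',\qquad D_t(q,v)\le\rho'.$$
Let $I_t$ be the indicator that the snapshot is refreshed at time $t$ and at least one of $t-1$ and $t$ is close.

**Lemma 4.** *There is a number $B=O(L^3/\eta^2)$, with $B\ge1$, such that $\mathbb E_t\sum_{t'>t}I_{t'}\le B$ for every snapshot and every $t$.*

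**Proof** Let $\tau$ be a stopping time that is close, and condition on the history up to $\tau$. We first express $W$ as a function of a martingale.

*Case 1: $s<S$.* Let $X_1$ and $X_2$ be $Y_p-Y_v$ and $Y_q-Y_v$, each minus its mean at time $\tau$. By (1), $\mathbb E_\tau|X_1-X_2|\le\rho$ and $\mathbb E_\tau|X_i|\le\rho'$. In the Hilbert space $\mathbb R\times L^2\times L^2$, put
$$\Xi=\Big(\frac{\psi(X_1)-\psi(X_2)}\rho,\ \frac{\sqrt{r_s}\,(\varphi_{X_1}-\varphi_{X_2})}\rho,\ \frac{\varphi_{X_1}+\varphi_{X_2}}{\sqrt{\rho'}}\Big),$$
using $r=r_s$ in Lemma 1. Since $\psi$ is 1-Lipschitz, that lemma gives $\mathbb E_\tau\|\Xi\|\le1+1+2\sqrt2<5$.

For $t\ge\tau$, let $M_t=\mathbb E_t\Xi$. By (3),
$$W_t=2\rho\Big(M_t^{(1)}-\sqrt{6L}\,\langle M^{(2)}_t,M^{(3)}_t\rangle\Big).$$

*Case 2: $s=S$.* Put $\Xi=(Y_p-Y_q-W_\tau)/\rho$ and $M_t=\mathbb E_t\Xi$. Then $\mathbb E_\tau|\Xi|\le1$ and $W_t=W_\tau+\rho M_t$.

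In both cases, $W_t$ is a fixed function of $M_t$ with Lipschitz constant $O(L^{3/2}r_j)$ on the ball of radius 10.

Let $\tau'$ be the first time after $\tau$ with $\mathbb E_t\|\Xi\|>10$, or $\infty$ if there is none. By the maximal inequality, $\tau'$ is finite with probability at most $\frac12$. On $[\tau,\tau')$ the martingale stays in the ball. So between two consecutive refreshes in this interval, it moves by at least $\delta=\Omega(\eta/L^{3/2})$.

Let $h(m)=\sqrt{1+\|m\|^2}$. This function is convex, and its Hessian is at least $101^{-3/2}$ on the ball. Let $t_1,t_2,\dots$ be the refresh times from $\tau$ on, replaced by $T$ once they run out. Each term
$$h(M_{t_{i+1}})-h(M_{t_i})-\langle\nabla h(M_{t_i}),M_{t_{i+1}}-M_{t_i}\rangle$$
is nonnegative, and is $\Omega(\delta^2)$ for consecutive refreshes in $[\tau,\tau')$. By optional stopping, the expected sum of these terms is at most $\mathbb E_\tau h(M_T)-1\le5$. Hence $[\tau,\tau']$ contains $O(\delta^{-2})$ refreshes in expectation.

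Now apply this with $\tau$ the first close time at or after the given time $t$. Repeat with the first close time at or after $\tau'$, and so on. The expected number of intervals is at most 2. Every close time from $t$ on lies in some $[\tau,\tau')$, so every counted refresh lies in some $[\tau,\tau']$. ∎

**Lemma 5.** *For each $a$, the number of changes of $x_a$, multiplied by the indicator of $\mathcal G$, has expectation $O(S^2BL)$.*

**Proof** Call $\hat W^{j,s}(p,q,v)$ *live* at time $t$ if $p,q,v$ are then candidates for $a$ at levels $j-1,j,s$ respectively, with $q=v$ when $j=s$.

We first claim that $x_a$ does not change at time $t$ unless some snapshot that is live at $t-1$ or at $t$ is refreshed. Suppose that none is, and that $K^0(a),\dots,K^{s-1}(a)$ are unchanged. Their supports consist of candidates at both times. So $\bar f^s(a,v)$ is unchanged for every $v$ that is a level-$s$ candidate at either time.

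If $s<S$, these $v$ include the maximizers of $\bar\sigma$ at both times, and all other $v$ have weight zero at both times. Hence $K^s(a)$ is unchanged. At $s=S$, the induction shows that $x_a$ is unchanged.

Now fix $j\le s$ and let $J=\{j-1,j,s\}\setminus\{0,S\}$. The snapshots that can be live are indexed by tuples $\gamma\in\{1,\dots,N\}^J$. Put
$$\Lambda_t(\gamma)=\sum_{i\in J}f^i_t(a,\gamma_i)/r_i,$$
and let $\pi_t$ be the distribution proportional to $e^{-\Lambda_t}$.

The shifts at different levels are independent. By Lemma 2, given the sequence, $\gamma$ is live at time $t$ with probability at most $e^6\pi_t(\gamma)$. On $\mathcal G$, the triangle inequality shows that a time at which $\gamma$ is live is close for it. The indicator $I_t(\gamma)$ depends only on the sequence. There are at most $S^2$ pairs $(j,s)$, so it suffices to prove
$$\mathbb E\sum_t\langle\pi_{t-1}+\pi_t,I_t\rangle=O(BL).\tag6$$

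Let $\Psi_t(\gamma)=\mathbb E_t\sum_{t'>t}I_{t'}(\gamma)$, which lies in $[0,B]$ by Lemma 4. Define
$$V_t=\Lambda_t+\Psi_t/B,\qquad\Phi_t=-\ln\sum_\gamma e^{-V_t(\gamma)},\qquad\mu_t=e^{\Phi_t-V_t}.$$
Then $\mu_t$ is a distribution and $\pi_t\le e\mu_t$. We have $\Phi_t\ge-3\ln N$, and the tuple with all entries $a$ gives $\Phi_t\le2$.

Directly from the definitions, the relative entropy satisfies
$$\mathrm{KL}(\mu_{t-1}\|\mu_t)=\langle\mu_{t-1},V_t-V_{t-1}\rangle-(\Phi_t-\Phi_{t-1}).$$
By Lemma 1, $\mathbb E_{t-1}[V_t-V_{t-1}]\le-\mathbb E_{t-1}I_t/B$. Summing over $t$ gives
$$\mathbb E\sum_t\Big(\mathrm{KL}(\mu_{t-1}\|\mu_t)+\frac{\langle\mu_{t-1},I_t\rangle}B\Big)\le2+3\ln N.\tag7$$

For $y,y'>0$, the inequality $2\ln(y'/y)\le y'/y$ rearranges to
$$y'\le2y+2\big(y\ln(y/y')-y+y'\big).$$
The bracket is nonnegative. Taking $y=\mu_{t-1}(\gamma)$ and $y'=\mu_t(\gamma)$, we obtain
$$\langle\mu_t,I_t\rangle\le2\langle\mu_{t-1},I_t\rangle+2\,\mathrm{KL}(\mu_{t-1}\|\mu_t).$$
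Together with (7), this proves (6). ∎

**Theorem 1.** *The nested game has a randomized strategy with expected cost $O(N\log^{10}(NR))$ on every sequence fixed in advance.*

**Proof** Fix a distribution of sequences and run Figure 2. The values $x_a$ do not depend on $u$. So, except with probability $N(T+1)\varepsilon=1/(T+1)$, every $x_a+u$ has fractional part at least $\varepsilon$ at every time.

Suppose that this event and $\mathcal G$ both hold. For each current constraint $z_a-z_b\le w$, Lemma 3 gives
$$\lfloor x_a+u\rfloor=\lfloor x_a+u-\varepsilon\rfloor\le\lfloor x_b+u\rfloor+w.$$
Also $|x_a|\le R+2\eta r_S\le2R$. The rounded point is therefore always legal, and its coordinate $a$ changes only when $x_a$ does.

The remaining outcomes have probability at most $2/(T+1)$ and cost at most $NT$. By Lemma 5, the expected cost is
$$O(NS^2BL)+2N=O(NS^4L^6)=O(N\log^{10}(NR)).$$

This holds for every distribution. Both players have finitely many deterministic strategies, so von Neumann's minimax theorem gives one randomized strategy with this bound on all sequences. ∎

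**Theorem 2.** *For integer costs in $[0,C]$ and any update sequence fixed in advance, the rule of Figure 1, using the strategy of Theorem 1, always outputs an optimal integer labeling. Its expected number of changes of single variables is*
$$O\big(((1+\kappa)n+k)\log^{10}(nC)\big).$$

**Proof** The output satisfies the optimality constraints of the current matrix. The phases and the sets $P_t$ depend only on the updates, so Theorem 1 applies to each phase. Starting a phase adds at most $2n$ changes, and each release adds at most one. It remains to count the phases.

Suppose that consecutive phases start at times $t_0$ and $t_1$, and that at most $n$ releases occur in $(t_0,t_1]$. Then the system at time $t_1$ was infeasible. We claim that every sequence of optimal labelings changes an unreleased variable in $(t_0,t_1]$.

Otherwise, such a sequence gives a single value to each coordinate used in the phase, and these values satisfy all the added constraints. Some variable is never released in the interval, and every value is within $2C$ of it. Give its value to the unused spares. All differences are then at most $4C$, and rounding down gives an integer solution, a contradiction.

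The intervals $(t_0,t_1]$ are disjoint, so there are at most $1+\kappa+k/n$ phases. ∎

**Theorem 3.** *Let $C\ge2$ and $K\ge1$. For every randomized online rule, even one using real labelings, there is a sequence of single-entry updates with $k=0$ and $1+\kappa\le K$ on which the rule changes its labeling at $\Omega(Kn\log C)$ updates in expectation.*

**Proof** Put $H=\lfloor C/2\rfloor$ and $h=\lfloor\log_2(H+1)\rfloor$. For each $i\ge2$, keep an integer interval $[\ell_i,\ell_i']\subseteq[0,H]$. Let the diagonal entries be $H$, let $c_{i1}=H+\ell'_i$ and $c_{1i}=H-\ell_i$, and let all other entries be $2H$. The optimal labelings are exactly those with $\beta_i=H-\alpha_i$ and $\alpha_i-\alpha_1\in[\ell_i,\ell'_i]$.

A round starts with every interval equal to $[0,2^h-1]$. Each interval is replaced $h$ times by its lower or upper half, according to a fair coin. Each replacement changes one entry. The halves are disjoint, so it invalidates the current labeling with probability at least $\frac12$. The intervals are then reset, one entry at a time.

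A single labeling is optimal throughout a round and its reset, so $K$ rounds give $\kappa\le K-1$. The rule changes its labeling at least $K(n-1)h/2$ times on average over the coins, and hence on some fixed sequence. ∎

## 6 Further Results

The rule is not practical enough for timing experiments. We record instead two consequences for graphs.

**Theorem 4.** *For update sequences fixed in advance, there are randomized online rules with the following guarantees.*

*(a) As arcs are inserted into an $n$-vertex digraph that stays acyclic, labels in $\{1,\dots,n\}$ that increase along every arc can be kept with $O(n\log^{10}n)$ expected label changes in total.*

*(b) Suppose arcs are inserted or shortened, with integer lengths $w_{ab}\in[-C,C]$ and no negative cycle. Then integer potentials with $z_b-z_a\le w_{ab}$ can be kept with $O(n\log^{10}(nC))$ expected changes in total.*

**Proof** For (a), add a reference coordinate $z_0$ with $1\le z_v-z_0\le n$, and use $z_v-z_0$ as the label of $v$. An arc $(a,b)$ is the constraint $z_a-z_b\le-1$. Apply Theorem 1 with $R=n$.

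For (b), take distances in the final graph from a new source joined to every vertex by an arc of length zero. They lie in $[-nC,0]$ and satisfy all constraints. Apply Theorem 1 with $R=nC$. ∎

Sorting by label, with ties broken by index, turns (a) into a topological order in which each label change moves at most one vertex. The bound does not depend on the number of arcs.

## 7 Conclusions

For integer costs in $[0,C]$ and updates fixed in advance, ignorance of the future can force $\Omega(n\log C)$ repairs for each one that a clairvoyant makes. Nevertheless, all of these repairs together need change only $O(n\log^{10}(nC))$ dual variables in expectation. We have not tried to optimize the exponent.

Two questions remain open. The rule is obtained by solving a very large finite game, and we do not know whether a polynomial-time rule achieves the same bound. Also, our bound allows about $n$ changes for each unavoidable stage, even one in which the clairvoyant alters few variables. We do not know whether an online rule can stay within a polylogarithmic factor of the clairvoyant's exact number of changes.

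## References

[1] ARGUE, C. J., BUBECK, S., COHEN, M. B., GUPTA, A., AND LEE, Y. T. A nearly-linear bound for chasing nested convex bodies. *SODA* (2019).

[2] BENDER, M. A., CONWAY, A., FARACH-COLTON, M., KOMLÓS, H., KOUCKÝ, M., KUSZMAUL, W., AND SAKS, M. Nearly optimal list labeling. *FOCS* (2024).

[3] BENDER, M. A., FINEMAN, J. T., GILBERT, S., AND TARJAN, R. E. A new approach to incremental cycle detection and related problems. *ACM Transactions on Algorithms 12*, 2 (2016).

[4] BHATTACHARYA, S., BUCHBINDER, N., LEVIN, R., AND SARANURAK, T. Chasing positive bodies. *FOCS* (2023).

[5] BHATTACHARYA, S., AND KULKARNI, J. An improved algorithm for incremental cycle detection and topological ordering in sparse graphs. *SODA* (2020).

[6] Chasing nested convex bodies optimally. arXiv:2612.21049 (2026).

[7] FAKCHAROENPHOL, J., RAO, S., AND TALWAR, K. A tight bound on approximating arbitrary metrics by tree metrics. *STOC* (2003).

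[8] GRÜNBAUM, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics 10* (1960).

[9] HAEUPLER, B., KAVITHA, T., MATHEW, R., SEN, S., AND TARJAN, R. E. Incremental cycle detection, topological ordering, and strong component maintenance. *ACM Transactions on Algorithms 8*, 1 (2012).

[10] ITAI, A., KONHEIM, A. G., AND RODEH, M. A sparse table implementation of priority queues. *ICALP* (1981).

[11] KESSELHEIM, T., MOLINARO, M., PATTON, K., AND SINGLA, S. Online algorithms via minimax and posterior matching. arXiv:2608.01616 (2026).

[12] LEE, J. R., AND NAOR, A. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae 160* (2005).

[13] MILLER, G. L., PENG, R., AND XU, S. C. Parallel graph decompositions using random shifts. *SPAA* (2013).

[14] MILLS-TETTEY, G. A., STENTZ, A., AND DIAS, M. B. The dynamic Hungarian algorithm for the assignment problem with changing costs. Tech. Rep. CMU-RI-TR-07-27, Carnegie Mellon University, 2007.

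[15] MUROTA, K. *Discrete Convex Analysis*. SIAM, 2003.

[16] SELLKE, M. Chasing convex bodies optimally. *SODA* (2020).

[17] A competitive algorithm for generalized k-server. arXiv:2612.40044 (2027).
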